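\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]

\def\WAIC{\textsc{waic}}
\def\PCIC{\textsc{pcic}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\Eppos}{\Ep_{\mathrm{pos}}}
\newcommand{\Covpos}{\mathrm{Cov}_{\mathrm{pos}}}
\newcommand{\Vpos}{\mathbb{V}_{\mathrm{pos}}}
\renewcommand{\tilde}{\widetilde}

\begin{document}

{\noindent\LARGE A Short Proof of the Asymptotic Unbiasedness of the Posterior Covariance Information Criterion\par}

\bigskip
\noindent\textbf{Keywords:} predictive model selection; quasi-Bayesian prediction; singular statistical models; weighted inference
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
The posterior covariance information criterion ({\PCIC}) of Iba and Yano estimates a weighted quasi-Bayesian generalisation error with bias $o(n^{-1})$, even in singular models. We give an elementary proof of this theorem. Exchanging one observation with its independent copy turns the generalisation gap into a second difference of the posterior cumulant generating function, and Taylor's formula turns that difference into the posterior covariance. A crude bound on the posterior tail controls the remainder. No limiting form of the posterior and no Gaussian calculus are needed, and the proof yields a rate. We read the positivity condition in the original hypotheses as uniform in the sample size; an example shows that the theorem is false if this uniformity is dropped.

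\section{Introduction}

An information criterion corrects the optimism of the training error. For Bayesian prediction, the widely applicable information criterion ({\WAIC}; \cite{W10a,W10b,W18}) does so with a posterior variance, and it remains valid in singular models. Iba and Yano \cite{IY} extended it to problems in which the score used for training differs from the weighted log likelihood used for evaluation. Their posterior covariance information criterion ({\PCIC}) replaces the variance by a covariance, and their main theorem says that its bias is $o(n^{-1})$.

The proof in \cite{IY} builds on Watanabe's theory. It derives the limiting form of the quasi-posterior by the inverse Mellin transform and passes to a Gaussian random field. It then applies Stein's identity to the Karhunen--Lo\`eve coefficients of that field, and returns to the sample through a uniform law of large numbers.

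The closest short arguments go through leave-one-out cross validation. Watanabe \cite{W10b} compares cross validation with {\WAIC} by a cumulant expansion. Iba and Yano \cite{IY2} treat the Gibbs generalisation error by differentiating in the weight of one observation, and Kariya \cite{Kariya} studies the integral form of the resulting remainder. To deduce unbiasedness in this way, one must bound a third-order remainder and compare the generalisation errors at sample sizes $n-1$ and $n$. In the preprint version of \cite{IY2}, both estimates are hypotheses. In \cite{W10b}, both come from the asymptotic theory of singular models, and the general remainder bound in \cite{Kariya} is taken from \cite{W10b}. Direct concentration bounds for singular quasi-posteriors are given in \cite{WY}, but they require exponential moments and a small learning rate, which \cite{IY} does not assume.

This study proves the theorem of \cite{IY} without the asymptotic theory. Two observations make this possible. First, if an observation is exchanged rather than deleted, the sample size never changes and the comparison between $n-1$ and $n$ disappears. Second, the natural size of the remainder is $n^{-3/2}$, while only $o(n^{-1})$ is required. We can therefore lose logarithmic factors, and any polynomial lower bound on the prior mass near the optimum will do in place of the expansion involving the real log canonical threshold. Beyond Taylor's formula and the basic inequalities of probability, the only result we quote is Burkholder's inequality.

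The individual tools are known. The exchange is standard in the study of algorithmic stability \cite{BE}, and Taylor expansion in one variable serves as a substitute for Gaussian integration by parts in spin glass theory \cite{CH}. Controlling a cumulant expansion by moments of tilted posteriors is Watanabe's idea \cite{W10b}. Our tail bound is the usual numerator--denominator estimate for posterior contraction \cite{GGV,SW}, and our moment bound for the empirical process uses the martingale decomposition of Yurinskii and de Acosta \cite{Yu,dA}.

The theorem is stated in \S\ref{sec:PCIC} and specialised in \S\ref{sec:app}. Appendix~\ref{app:cond} lists the conditions, and Appendix~\ref{app:proof} contains the whole proof.

\section{Posterior Covariance Information Criterion}\label{sec:PCIC}

We use the setting of \cite{IY}. Let $Y=(Y_1,\ldots,Y_n)$ be independent observations, and let $\tilde Y$ be an independent copy of $Y$. The observations in \cite{IY} are also identically distributed, but we shall not need this. Score functions $s_i$ and a prior density $\pi$ on $\Theta\subset\R^d$ determine the quasi-posterior
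\[
\pi(\theta\,;Y)\propto\exp\Big\{\sum_{i=1}^n s_i(Y_i,\theta)\Big\}\pi(\theta),
\]
whose mean, variance and covariance are written $\Eppos$, $\Vpos$ and $\Covpos$. Given densities $h_i(\cdot\mid\theta)$ and weights $w_i>0$, put $h_{i,\pi}(y\mid Y):=\Eppos[h_i(y\mid\theta)]$. The generalisation and training errors are
\[
G_n:=\Ep_{\tilde Y}\Big[-\frac1n\sum_{i=1}^n w_i\log h_{i,\pi}(\tilde Y_i\mid Y)\Big],
\qquad
T_n:=-\frac1n\sum_{i=1}^n w_i\log h_{i,\pi}(Y_i\mid Y),
\]
and the criterion is
\[
\PCIC:=T_n+\frac1n\sum_{i=1}^n w_i\,\Covpos[\log h_i(Y_i\mid\theta),\,s_i(Y_i,\theta)].
\]
The first assertion below is Theorem 2.1 of \cite{IY}. The rates come out of our proof.

\begin{theorem}\label{thm:main}
If the conditions of Appendix~\ref{app:cond} hold, then
\[
\Ep_Y[G_n]-\Ep_Y[\PCIC]=o(n^{-1}).
\]
More precisely, the difference is $O(n^{-5/4}(\log n)^3)$. It is $O(n^{-3/2}(\log n)^3)$ if the functions $A_{s,i}$ in {\rm(C2)} are uniformly bounded.
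\end{theorem}

\textit{Remark.}
The choice $w_i=1$, $h_i=h$ and $s_i=\log h$ gives the asymptotic unbiasedness of {\WAIC}.

\textit{Remark.}
The covariance arises as follows. For a bounded function $\phi$ on $\Theta$, let
\[
K(\phi):=\log\Eppos[e^{\phi}].
\]
Replacing $Y_i$ by $\tilde Y_i$ tilts the quasi-posterior by $e^{\delta}$, where $\delta$ is the change in the $i$-th score. If $\ell$ is the log likelihood of $Y_i$, the predictive loss at $Y_i$ then increases by exactly
\[
K(\ell)+K(\delta)-K(\ell+\delta).
\]
When $K$ is expanded to second order, the means cancel and the variances leave $-\Covpos[\ell,\delta]$.

\section{Applications}\label{sec:app}

In the two applications of \cite{IY}, the weight is a known function of the full record of an individual. Our proof permits this. One may replace $w_i$ by $w(\tilde Y_i)$ in $G_n$ and by $w(Y_i)$ in {\PCIC}, with $w$ bounded above and away from zero, because the weight is exchanged together with the observation being evaluated. The proof also allows $h_i$ to be a conditional density.

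For i.i.d.\ records with a common score, $A_{s,i}$ does not depend on $i$, so compactness bounds it above and away from zero. Under the remaining conditions, the bias in both examples below is therefore $O(n^{-3/2}(\log n)^3)$.

\subsection{Covariate shift adaptation}

Let $r(x)$ be the ratio of the test and training densities of the covariate. For a record $(y,x)$, take $w=r(x)$ and $s=r(x)^\lambda\log h(y\mid x,\theta)$. The penalty is
\[
\frac1n\sum_{i=1}^n r(X_i)^{1+\lambda}\,\Vpos[\log h(Y_i\mid X_i,\theta)].
\]
If the model is misspecified and $\lambda\ne1$, the optimal parameters for training and evaluation generally differ \cite{Shimodaira}. This is harmless here, since the proof does not use Condition (C1), which makes them equal.

\subsection{Causal inference}

Let $e_i$ be the known propensity score of the treatment that individual $i$ receives. Take $1/e_i$ as the weight, and $1/e_i$ times the log likelihood of the observed outcome as the score. Then $G_n$ is the inverse probability weighted loss of a new individual, and the penalty weights the posterior variance of the $i$-th log likelihood by $e_i^{-2}$.

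\section{Conclusion}

The asymptotic unbiasedness of {\PCIC} follows from the symmetry between an observation and its independent copy, together with a contraction bound for the quasi-posterior. The limiting shape of the quasi-posterior never enters, which is why regular and singular models can be handled by the same short argument.

\section*{Appendix}
\appendix

\section{Conditions for the theorem}\label{app:cond}

We restate the hypotheses of \cite{IY} with their original numbering, and then say which of them are used.

\medskip
\textbf{Conditions}:
Let $\Theta_0$ and $\Theta_0'$ be the sets of maximisers of $\sum_i\Ep_Y[s_i(Y_i,\theta)]$ and $\sum_iw_i\Ep_Y[\log h_i(Y_i\mid\theta)]$, where the expectations are finite. For a fixed $\theta_0\in\Theta_0$, put
\begin{align*}
f_{s,i}(y,\theta)&:=s_i(y,\theta_0)-s_i(y,\theta),
& S_i(\theta)&:=\Ep_Y[f_{s,i}(Y_i,\theta)],\\
f_{h,i}(y,\theta)&:=w_i\log\frac{h_i(y\mid\theta_0)}{h_i(y\mid\theta)},
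& H_i(\theta)&:=\Ep_Y[f_{h,i}(Y_i,\theta)].
\end{align*}
\begin{enumerate}
\item[(C1)] $\Theta_0=\Theta_0'$.
\item[(C2)] For a compact subset $\mathcal M$ of an analytic manifold and a proper analytic map $g:\mathcal M\to\Theta$, the standard forms
\[
S_i(g(u))=A_{s,i}(u)u^{2k},\quad
H_i(g(u))=A_{h,i}(u)u^{2k},\quad
\pi(g(u))|g'(u)|=b(u)|u^{m}|
\]
hold in each local coordinate. Here $A_{s,i}$, $A_{h,i}$ and $b$ are positive and analytic, and $k$ and $m$ are multi-indices that depend on the coordinate.
\item[(C3)] For some $\kappa$ and all $i$ and $\theta$, we have $\Ep_Y[f_{s,i}(Y_i,\theta)^2]\le\kappa S_i(\theta)$ and $\Ep_Y[f_{h,i}(Y_i,\theta)^2]\le\kappa H_i(\theta)$.
\item[(C4)] The $l$-th moments of $\sup_\theta|f_{s,i}(Y_i,\theta)|$ and $\sup_\theta|f_{h,i}(Y_i,\theta)|$ are bounded uniformly in $i$ and $n$, where $l$ is sufficiently large.
\item[(C5)] The weights are bounded above and away from zero, uniformly in $i$ and $n$.
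\end{enumerate}
Conditions (C7) and (C8) concern the functions $a_{s,i}$ and $a_{h,i}$, analytic in $u$, given by
\[
f_{s,i}(y,g(u))=a_{s,i}(y,u)u^k,\qquad f_{h,i}(y,g(u))=a_{h,i}(y,u)u^k .
\]
Put
\begin{equation}\label{eq:xi}
\bar A_s(u):=\frac1n\sum_{i=1}^nA_{s,i}(u),\qquad
\xi_{s,n}(u):=\frac1{\sqrt n}\sum_{i=1}^n\Big\{u^k-\frac{a_{s,i}(Y_i,u)}{\bar A_s(u)}\Big\},
\end{equation}
and define $\bar A_h$ and $\xi_{h,n}$ in the same way.
\begin{enumerate}
\item[(C6)] For $Q_n(\theta,\theta'):=n^{-1}\sum_if_{s,i}(Y_i,\theta)f_{h,i}(Y_i,\theta')$, we have $\Ep_Y\sup_{\theta,\theta'}|Q_n-\Ep_YQ_n|\to0$.
\item[(C7)] The pair $(\xi_{s,n},\xi_{h,n})$ converges weakly, in the supremum norm, to a bounded Gaussian random field.
\item[(C8)] The $l$-th moments of $\sup_u|a_{s,i}(Y_i,u)|$ and $\sup_u|a_{h,i}(Y_i,u)|$ are bounded uniformly in $i$ and $n$, where $l$ is sufficiently large.
\end{enumerate}

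Two conventions about (C2) are implicit in \cite{IY}, and we count them as part of the conditions. The first is the usual meaning of a standard form \cite{W18}. The local coordinates are finitely many cubes $[0,1]^d$ covering $\mathcal M$, the map $g$ is onto and is one-to-one outside a null set, and $g$, $b$, $k$ and $m$ do not depend on $n$. The second is that positivity does not degenerate as $n$ grows:
\begin{equation}\label{eq:alpha}
\alpha:=\inf_n\min_u\bar A_s(u)>0 .
\end{equation}

\textbf{Discussions on conditions}:
\begin{enumerate}
\item[(i)] Our proof uses the standard forms of $S_i$ and of the prior, (C5), (C8) with $l=6$, and one consequence of (C7), namely $\sup_u|\xi_{s,n}(u)|=O_P(1)$. It makes no other use of (C1)--(C8).

\item[(ii)] Inequality \eqref{eq:alpha} is automatic, by compactness, when $s_i=v_is$ for a common score $s$ and constants $v_i$ bounded away from zero. The proof in \cite{IY} relies on this nondegeneracy when it takes the third posterior moments of $u^k$ to be $O_P(n^{-3/2})$.

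\item[(iii)] The theorem is false if \eqref{eq:alpha} is omitted. Let $Y_i\sim N(0,1)$ and $w_i=1$, let the prior be uniform on $\Theta=[0,1]$, let $h_i(\cdot\mid\theta)$ be the $N(\theta,1)$ density, and let $s_i(y,\theta)=-2^{-i}\theta^2$. Then $\Theta_0=\Theta_0'=\{0\}$. With $g(u)=u$, $k=1$ and $m=0$, we have
\[
A_{s,i}=2^{-i},\quad A_{h,i}=\tfrac12,\quad a_{s,i}=2^{-i}u,\quad a_{h,i}=\tfrac u2-y .
\]
One can take $\kappa=5/2$, the expectation in (C6) is at most $1/n$, and $\xi_{s,n}=0$ while $\xi_{h,n}=2n^{-1/2}\sum_iY_i\sim N(0,4)$. Thus every condition other than \eqref{eq:alpha} holds. The quasi-posterior is proportional to $\exp\{-(1-2^{-n})\theta^2\}$ whatever the data, so $\Ep_Y[G_n]=\Ep_Y[T_n]$ and
\[
n\big(\Ep_Y[G_n]-\Ep_Y[\PCIC]\big)=-\tfrac12(1-2^{-n})\,\Vpos[\theta^2].
\]
The right-hand side has a strictly negative limit.
\end{enumerate}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

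There are four steps. We collect some consequences of the conditions, expand $K$, exchange one observation, and bound the single term that is left over.

Let $n\ge3$ and $L:=(\log n)^3$. The letter $C$ denotes constants that do not depend on $n$, $i$ or the data. We write $\Ep$ and $\|\cdot\|_6$ for the expectation and the $L^6$ norm with respect to $(Y,\tilde Y)$, and $\Pi$ for the prior distribution. The sample $Y^{(i)}$ is $Y$ with $Y_i$ replaced by $\tilde Y_i$. The quasi-posterior is $Z(Y)^{-1}e^{-F}d\Pi$, where
\[
F(\theta):=\sum_{j=1}^nf_{s,j}(Y_j,\theta),\qquad Z(Y):=\int e^{-F}d\Pi .
\]

\medskip
\textbf{The first step: consequences of the conditions}.
Taking the minimum and the suprema over all cubes, put
\begin{gather*}
\rho(\theta):=\min\{u^k:g(u)=\theta\}\in[0,1],\qquad
\Xi:=\sup_u|\xi_{s,n}(u)|,\\
M_i(y):=\sup_u|a_{s,i}(y,u)|+w_i^{-1}\sup_u|a_{h,i}(y,u)| .
\end{gather*}
The function $\rho$ is measurable because its sublevel sets are compact. By (C5) and (C8), $\|M_i(Y_i)\|_6\le C$.

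Definition \eqref{eq:xi} gives $F(g(u))=\bar A_s(u)\,t\,\{t-\xi_{s,n}(u)\}$ with $t=\sqrt n\,u^k$. Evaluating at a point $u$ that attains $\rho(\theta)$, we obtain
\begin{gather}
|f_{s,i}(y,\theta)|+w_i^{-1}|f_{h,i}(y,\theta)|\le M_i(y)\rho(\theta),\label{eq:env}\\
F(\theta)\ge\alpha t(t-\Xi)\quad\text{whenever }t:=\sqrt n\,\rho(\theta)\ge\Xi .\label{eq:growth}
\end{gather}
Since $S_i(\theta_0)=0$, some cube has $k\ne0$. In that cube $u^k\le1/n$ on $[0,1/n]^d$. Hence, for a constant $D>0$,
\begin{equation}\label{eq:mass}
\Pi(\rho\le1/n)\ge\int_{[0,1/n]^d}b(u)u^m\,du\ge n^{-D}.
\end{equation}

We also have $\|\Xi\|_6\le C$. Indeed, $\Xi-\Ep[\Xi]$ is the sum of the martingale differences $\Delta_i:=\Ep[\Xi(Y)-\Xi(Y^{(i)})\mid Y_1,\ldots,Y_i]$, and
\[
|\Xi(Y)-\Xi(Y^{(i)})|\le\frac{M_i(Y_i)+M_i(\tilde Y_i)}{\alpha\sqrt n},
\]
so $\|\Delta_i\|_6\le C/\sqrt n$. Burkholder's inequality \cite{Bu} states that martingale differences satisfy $\|\sum_i\Delta_i\|_6\le C\|(\sum_i\Delta_i^2)^{1/2}\|_6$ with an absolute constant. With Minkowski's inequality it gives
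\[
\|\Xi-\Ep[\Xi]\|_6^2\le C\sum_{i=1}^n\|\Delta_i\|_6^2\le C .
\]
Thus $\Xi-\Ep[\Xi]$ is bounded in probability, and so is $\Xi$ by (C7). Their difference $\Ep[\Xi]$ is therefore bounded, which proves the claim.

Now fix $i$, and collect the random quantities in
\begin{equation}\label{eq:Lambda}
\Lambda:=\sqrt{\log n}+\Xi+\frac1n\sum_{j=1}^nM_j(Y_j)+M_i(Y_i)+M_i(\tilde Y_i).
\end{equation}
Then $\Lambda\ge1$ and $\Ep[\Lambda^6]\le CL$.

\medskip
\textbf{The second step: the cumulant expansion}.
In this step $(Y,\tilde Y)$ is held fixed. Let $\phi$ be any measurable function with $|\phi|\le\Lambda\rho$, and let $\langle\cdot\rangle_\phi$ be the expectation under the distribution proportional to $e^{\phi-F}d\Pi$. In particular, $\langle\cdot\rangle_0=\Eppos$.

On $\{\rho\le1/n\}$ we have $|\phi|\le\Lambda$ and, by \eqref{eq:env}, $|F|\le\Lambda$. So \eqref{eq:mass} gives
\begin{equation}\label{eq:den}
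\int e^{\phi-F}d\Pi\ge e^{-2\Lambda}n^{-D}\ge e^{-(D+2)\Lambda^2}.
\end{equation}
Choose a constant $R\ge1$ with $R(\alpha R-\alpha-1)\ge D+4$. On the set where $t=\sqrt n\rho\ge R\Lambda$, inequality \eqref{eq:growth} gives
\[
F-\phi\ge\alpha t(t-\Lambda)-\Lambda t\ge(D+4)\Lambda^2 .
\]
By \eqref{eq:den}, this set has probability at most $e^{-2\Lambda^2}\le n^{-2}$ under $\langle\cdot\rangle_\phi$. Since $\rho\le1$, we conclude that
\begin{equation}\label{eq:third}
\langle\rho^3\rangle_\phi\le R^3\Lambda^3n^{-3/2}+n^{-2}\le C\Lambda^3n^{-3/2}.
\end{equation}

The first three derivatives of $\beta\mapsto K(\beta\phi)$ are the mean, the variance and the third central moment of $\phi$ under $\langle\cdot\rangle_{\beta\phi}$. The last is at most $8\langle|\phi|^3\rangle_{\beta\phi}\le8\Lambda^3\langle\rho^3\rangle_{\beta\phi}$ in absolute value, and \eqref{eq:third} applies to $\beta\phi$ for $0\le\beta\le1$. Taylor's formula therefore gives
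\begin{equation}\label{eq:taylor}
\Big|K(\phi)-\Eppos[\phi]-\frac12\Vpos[\phi]\Big|\le C\Lambda^6n^{-3/2}.
\end{equation}

\medskip
\textbf{The third step: exchanging one observation}.
Put
\[
\ell_i(\theta):=\log\frac{h_i(Y_i\mid\theta)}{h_i(Y_i\mid\theta_0)},\qquad
\delta_i(\theta):=f_{s,i}(Y_i,\theta)-f_{s,i}(\tilde Y_i,\theta).
\]
The quasi-posterior based on $Y^{(i)}$ is proportional to $e^{\delta_i}\pi(\theta\,;Y)$. Hence
\begin{align*}
\log h_{i,\pi}(Y_i\mid Y)&=\log h_i(Y_i\mid\theta_0)+K(\ell_i),\\
\log h_{i,\pi}(Y_i\mid Y^{(i)})&=\log h_i(Y_i\mid\theta_0)+K(\ell_i+\delta_i)-K(\delta_i).
\end{align*}
The pairs $(\tilde Y_i,Y)$ and $(Y_i,Y^{(i)})$ have the same distribution, so we have the exact identity
\[
\Ep[G_n-T_n]=\frac1n\sum_{i=1}^n\Ep\big[w_i\{K(\ell_i)+K(\delta_i)-K(\ell_i+\delta_i)\}\big].
\]
By \eqref{eq:env}, $|\ell_i|+|\delta_i|\le\Lambda\rho$, so \eqref{eq:taylor} applies to all three terms. Up to an error of at most $C\Lambda^6n^{-3/2}$, the expression in braces equals
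\[
-\Covpos[\ell_i,\delta_i]
=\Covpos[\log h_i(Y_i\mid\theta),s_i(Y_i,\theta)]+\Covpos[\ell_i,f_{s,i}(\tilde Y_i,\theta)].
\]
The first covariance on the right is the one in {\PCIC}. In the second, averaging over $\tilde Y_i$ replaces $f_{s,i}(\tilde Y_i,\theta)$ by $S_i(\theta)$; Fubini's theorem applies by \eqref{eq:env}. Since the weights are bounded,
\begin{equation}\label{eq:bias}
\big|\Ep[G_n-\PCIC]\big|\le\frac Cn\sum_{i=1}^n\Ep\big|\Covpos[\ell_i,S_i]\big|+CLn^{-3/2}.
\end{equation}

\medskip
\textbf{The fourth step: the remaining covariance}.
If the $A_{s,i}$ are uniformly bounded, then $0\le S_i\le C\rho^2$. H\"older's inequality and \eqref{eq:third} give
\[
|\Covpos[\ell_i,S_i]|\le C\Lambda\,\Eppos[\rho^3]\le C\Lambda^4n^{-3/2}.
\]
So \eqref{eq:bias} is $O(Ln^{-3/2})$, and the proof is finished in this case.

Without that bound, we still have $0\le S_i\le C\rho$ by (C2) and \eqref{eq:env}. Put $x:=\ell_i-\Eppos[\ell_i]$. From $|x|\le n^{-1/4}+n^{1/4}x^2$ and $\Eppos[x^2\rho]\le4\Lambda^2\Eppos[\rho^3]$, we get
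\begin{equation}\label{eq:cov}
|\Covpos[\ell_i,S_i]|\le\Eppos[|x|S_i]\le n^{-1/4}\Eppos[S_i]+C\Lambda^5n^{-5/4}.
\end{equation}
To bound $\Eppos[S_i]$, we use the exchange once more. The variable $K(\delta_i)=\log Z(Y^{(i)})-\log Z(Y)$ has mean zero, since $|\log Z(Y)|\le\sum_jM_j(Y_j)$ is integrable. Also $\Vpos[\delta_i]\le\Lambda^2\Eppos[\rho^2]\le C\Lambda^4/n$ by \eqref{eq:third}. Taking expectations in \eqref{eq:taylor} with $\phi=\delta_i$ therefore gives
\[
\Ep\,\Eppos[S_i(\theta)-f_{s,i}(Y_i,\theta)]=-\Ep\,\Eppos[\delta_i]\le CL/n .
\]
By Jensen's inequality and \eqref{eq:den} with $\phi=0$,
\[
\Eppos[F]\le\log\Eppos[e^F]=-\log Z(Y)\le(D+2)\Lambda^2 .
\]
Summing the previous bound over $i$ now yields $\sum_i\Ep\,\Eppos[S_i]\le\Ep\,\Eppos[F]+CL\le CL$. Together with \eqref{eq:bias} and \eqref{eq:cov}, this gives
\[
\big|\Ep_Y[G_n]-\Ep_Y[\PCIC]\big|\le CLn^{-5/4}=o(n^{-1}),
\]
as required. \qed

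\end{document}
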